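# The price of preserving low-rank switching in model reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduction methods for linear switched systems that apply one projection to all modes, such as the envelope method of Schulze and Unger, never increase the rank of the switching. We show that this restriction can cost arbitrarily many states when errors are measured in the worst-case $\mathcal L_2$ gain under arbitrary time-dependent switching. For all $p\ge2$, $N\ge1$, and $\varepsilon>0$ we construct an exponentially stable continuous-time system with two modes, one input, $p$ outputs, gain one, and rank-one switching. A model of order $4p$ approximates it with error at most $\varepsilon$. In contrast, every model without state jumps that has order at most $N$ and switching rank $q<p$ has error at least $\sqrt{1-q/p}-\varepsilon$. The order of the system itself is at most $C(p,\varepsilon)N$. A second construction, with switching rank at most three and a small model of order $10p+1$, gives the same bounds for quadratically stable systems.

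**Keywords:** switched system, model reduction, envelope system, lower bound, Petrov–Galerkin projection, parametric resonance

**AMS(MOS) subject classification:** 93C30, 93A15, 93B11, 41A20

## 1 Introduction

In many switched systems the modes differ only in a few components, such as a valve or an electrical contact. The difference of the coefficient matrices then has low rank, and it is natural to look for a reduced model with the same property.

In this paper we ask what such a model can achieve. We study linear switched systems (LSS) with two modes,

$$
\Sigma:\qquad \dot x=A_\sigma x+B_\sigma u,\qquad y=C_\sigma x+D_\sigma u,\qquad x(0)=0. \tag{1}
$$

The *switching signal* $\sigma:[0,\infty)\to\{-1,1\}$ is piecewise constant and otherwise arbitrary. The state is continuous at the switching times, and its dimension is the *order* of $\Sigma$.

Schulze and Unger [12] write (1) as a linear time-invariant (LTI) *envelope system* under a switched feedback. They project the envelope system and then restore the feedback. They prove an error bound under a small-gain condition [12, Theorem 3.8] and show how to preserve quadratic Lyapunov stability [12, Theorem 4.2]. As possible improvements they name the scaling of the envelope, the ordering of the modes, and reduction methods adapted to the inputs that the feedback can generate. A common projection for all modes is also used in balanced truncation with generalized Gramians [9, 10] and in moment matching [1]. Other methods use mode-dependent projections and state jumps [4, 6]; these are not covered here.

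Without switching, the restriction to projections costs little. Every strictly proper scalar transfer function of lower degree can be obtained by projecting a given one [3]; see [5] for several inputs and outputs. The usual lower bounds, given by Hankel singular values and Kolmogorov widths [13], depend only on the reduced order. We are not aware of an earlier lower bound that separates switched models by the rank of their switching.

**Example 1.1.** Suppose that $\sigma$ is $2\pi$-periodic and that $z_1,\dots,z_p$ are sinusoids with distinct frequencies $\alpha_j\in(0,1/2)$. The products $\sigma z_j$ have their spectra in the disjoint sets $\pm\alpha_j+\mathbb Z$. They can be generated with $p$ switches. They can also be approximated with one switch, by forming $\sigma(z_1+\dots+z_p)$ and sorting the harmonics with an LTI filter. The second device uses one resonator for each relevant harmonic. ○

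The two devices agree only for special switching signals. Most of our work consists in obtaining agreement for *all* switching signals and inputs without spoiling the rank or the order. The main contributions are the following:

1. We derive a lower error bound for all models of a given order and switching rank, whether or not they are projections or stable (Proposition 3.2).
2. We construct stable systems with rank-one switching, $p\ge2$ outputs, and gain one that lie within $\varepsilon$ of a model of order $4p$. Every common projection up to a prescribed order $N$ has error at least $\sqrt{1-1/p}-\varepsilon$ (Theorem 5.2). For large $p$, these projections are hardly better than the zero model.
3. We obtain the analogous bound $\sqrt{1-3/p}-\varepsilon$ for quadratically stable systems with switching rank at most three and $p\ge4$ outputs (Theorem 5.4).

Several ideas in the proofs are classical. Small periodically switched circuits imitate comb filters in the $N$-path filters of Franks and Sandberg [2]. The view of a transfer function as a rational curve of subspaces is due to Martin and Hermann [8]. We also use the worst-case switching of an oscillator [7] and correctors from averaging theory [11].

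## Notation

We write $|\cdot|$ for the Euclidean norm, $e_j$ for the unit vectors, and $\|\cdot\|$ for the norm of $\mathcal L_2(0,\infty)$. Complex states are regarded as pairs of real states. We set

$$
\langle f\rangle:=\limsup_{T\to\infty}\frac1T\int_0^Tf(t)\,dt,\qquad \|v\|_{\rm rms}:=\langle|v|^2\rangle^{1/2}.
$$

An $\mathcal L_2$ gain bound for a causal system implies the same bound for $\|\cdot\|_{\rm rms}$.

A *relaxed signal* is a measurable function $\sigma$ with values in $[-1,1]$, and the system matrices are extended affinely in $\sigma$. On a bounded interval, a relaxed signal is a weak-$*$ limit of switching signals, and the corresponding states converge uniformly.

We call an LSS *stable* if its unforced solutions decay exponentially, uniformly over all relaxed signals. It is *quadratically stable* if $A_\sigma^TQ+QA_\sigma<0$ for $\sigma=\pm1$ and some $Q=Q^T>0$. The letters $c,C$ denote positive constants that may change from line to line.

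## 2 Problem setting and motivation

The *gain* $\|\Sigma\|$ is the supremum of $\|y\|/\|u\|$ over all switching signals and all nonzero $u\in\mathcal L_2$. The error $\|\Sigma-\widetilde\Sigma\|$ is defined in the same way, with both systems driven by the same $u$ and $\sigma$.

**Definition 2.1.** The *switching rank* of (1) is

$$
\beta(\Sigma):=\operatorname{rank}\begin{bmatrix}A_1-A_{-1}&B_1-B_{-1}\\ C_1-C_{-1}&D_1-D_{-1}\end{bmatrix}.
$$

We denote by $E_{N,q}(\Sigma)$ the infimum of $\|\Sigma-\widetilde\Sigma\|$ over all systems $\widetilde\Sigma$ of the form (1) with order at most $N$ and $\beta(\widetilde\Sigma)\le q$.

In all systems that we construct, only $A_\sigma$ switches and $D_\sigma=0$. Then $\beta(\Sigma)$ is the rank used in [12].

A *common projection* of $\Sigma$ is a model

$$
(W^TA_\sigma V,\;W^TB_\sigma,\;C_\sigma V,\;D_\sigma),\qquad W^TV=I. \tag{2}
$$

Passing to (2) multiplies the matrix in Definition 2.1 from the left and from the right, so the switching rank does not increase. The envelope method returns a model of the form (2), regardless of the scaling, the reference mode, and the LTI projection method [12, Section 3]. Its error at order at most $N$ is therefore at least $E_{N,\beta(\Sigma)}(\Sigma)$.

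We shall construct a system $\Sigma$ with small switching rank and a system $\Sigma_{\rm s}$ with small order, both with one input and $p$ outputs, such that

$$
\|\Sigma\|=1,\qquad \|\Sigma-\Sigma_{\rm s}\|\le\varepsilon,\qquad E_{N,q}(\Sigma)\ge\sqrt{1-q/p}-\varepsilon\quad(0\le q<p). \tag{3}
$$

Neither $\beta(\Sigma)$ nor the order of $\Sigma_{\rm s}$ will grow with $N$ or $1/\varepsilon$.

## 3 Envelope system and lower error bound

Let $\widetilde\Sigma$ have order $r$, switching rank at most $q$, and $p$ outputs. Factoring the matrix in Definition 2.1 gives the envelope form

$$
\dot{\tilde x}=\tilde A_1\tilde x+\tilde B_1u+Sw,\qquad \tilde y=\tilde C_1\tilde x+\tilde D_1u+S'w.
$$

Here $w(t)\in\mathbb R^q$ vanishes in mode $1$ and is a linear function of $(\tilde x,u)$ in mode $-1$. For every switching signal and all $s$ with large real part, the Laplace transforms satisfy

$$
\widehat{\tilde y}(s)=H(s)\widehat u(s)+G(s)\widehat w(s), \tag{4}
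$$

where $H$ is the transfer function of mode $1$ and $G(s)=\tilde C_1(sI-\tilde A_1)^{-1}S+S'$.

At each frequency, the switching thus contributes only within a subspace of dimension at most $q$. The order limits how far this subspace can turn.

**Lemma 3.1.** *There is a continuous family $\Pi(\omega)$, $\omega\in\mathbb R$, of orthogonal projectors on $\mathbb C^p$ with the following properties.*

(a) *We have $\operatorname{tr}\Pi\le q$, and each diagonal entry $\Pi_{jj}$ has total variation at most $2r$ on $\mathbb R$.*

(b) *If $f\in\mathcal L_2(0,\infty)$ and $\widehat f(s)\in\operatorname{range}G(s)$ for all $s$ with large real part, then $(I-\Pi(\omega))\widehat f(i\omega)=0$ for almost every $\omega$.*

*Proof.* Let $G_0$ consist of a maximal set of columns of $G$ that are independent over the rational functions, and let $k\le q$ be their number. If $k=0$, take $\Pi=0$. Otherwise set $\Pi=G_0(G_0^*G_0)^{-1}G_0^*$, evaluated at $i\omega$. This function is rational in $\omega$ and bounded, so it extends continuously to $\mathbb R$. Its trace is $k$.

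Let $m_J$ be the $k\times k$ minor of $G_0$ with row set $J$. Deleting row $j$ of $G_0$ multiplies $\det(G_0^*G_0)$ by $1-\Pi_{jj}$. The Cauchy–Binet formula therefore gives

$$
\Pi_{jj}(\omega)=\frac{\sum_{J\ni j}|m_J(i\omega)|^2}{\sum_J|m_J(i\omega)|^2}.
$$

By the Schur complement formula, $m_J(s)\det(sI-\tilde A_1)$ is a polynomial of degree at most $r$. Hence $\Pi_{jj}$ is a quotient of real polynomials of degree at most $2r$. Unless it is constant, it takes each value in $[0,1]$ at most $2r$ times. This proves (a).

In (b), all minors of size $k+1$ of $[G_0,\widehat f\,]$ vanish for large $\operatorname{Re}s$. They are meromorphic in the right half-plane, so they vanish there identically, and so do their boundary values. ∎

**Proposition 3.2.** *Let $\Sigma_{\rm s}$ be a stable LSS in which only $A_\sigma$ switches, and let $\|\Sigma_{\rm s}-\widetilde\Sigma\|<\infty$. Let $y$ be the output of $\Sigma_{\rm s}$ for a relaxed signal and a trigonometric polynomial $u$ with frequencies in $[-2,2]$. Then every absolutely convergent series $f(t)=\sum_\omega f_\omega\mathrm e^{i\omega t}$ satisfies*

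$$
\|\Sigma_{\rm s}-\widetilde\Sigma\|\,\|u\|_{\rm rms}\ge\Big(\sum_{|\omega|>2}|(I-\Pi(\omega))f_\omega|^2\Big)^{1/2}-\|y-f\|_{\rm rms}.
$$

*Proof.* The constant switching signal shows that $H$ is bounded and analytic on the closed right half-plane.

Let a subscript $T$ denote truncation to $[0,T]$. Drive both systems with $u_T$ and with a switching signal that approximates the relaxed signal on $[0,T]$. By stability, it can be chosen so that the output of $\Sigma_{\rm s}$ differs from $y_T$ by $O(1)$ in $\mathcal L_2$ as $T\to\infty$.

The output $\tilde y$ belongs to $\mathcal L_2$. By (4) and Lemma 3.1(b), we have $(I-\Pi)\widehat{\tilde y}=(I-\Pi)H\widehat{u_T}$. Plancherel's theorem gives

$$
\|\Sigma_{\rm s}-\widetilde\Sigma\|\,\|u_T\|\ge\Big(\frac1{2\pi}\int_{\mathbb R}\big|(I-\Pi)(\widehat{f_T}-H\widehat{u_T})\big|^2d\omega\Big)^{1/2}-\|y_T-f_T\|-O(1).
$$

For a bounded continuous matrix function $X$ and an absolutely convergent series $v=\sum v_\omega\mathrm e^{i\omega t}$,

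$$
\frac1{2\pi T}\int_{\mathbb R}|X(\omega)\widehat{v_T}(i\omega)|^2d\omega\longrightarrow\sum_\omega|X(\omega)v_\omega|^2.
$$

For finite sums this is the concentration of the Fejér kernel, and the general case follows by uniform approximation. Apply it with $v=(f,u)$ and $X=(I-\Pi)[I,-H]$, and discard the terms with $|\omega|\le2$. ∎

## 4 Gates and model reduction

We now place a lightly damped system in front of the two devices of Example 1.1. Its purpose is to suppress the signal unless the switching is close to resonant.

**Definition 4.1 (Gate).** A *gate* of dimension $d$ with $p$ channels consists of

- matrices $F_\sigma\in\mathbb R^{d\times d}$ that are affine in $\sigma$, a vector $b\in\mathbb R^d$, and linear forms $z_1,\dots,z_p$ on $\mathbb R^d$;
- a continuous function $\Phi\ge0$ on $\mathbb R^d\times[-1,1]$ that is affine in $\sigma$ and positively homogeneous of degree two in $x$;
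- for all small $\kappa>0$, a stable two-mode system

$$
\dot x=F^\kappa_\sigma x+b^\kappa u,\qquad x(0)=0, \tag{5}
$$

where $F_\sigma^\kappa\to F_\sigma$ and $b^\kappa\to0$ as $\kappa\to0$.

A *resonant motion* is a pair $(x,\sigma)$ on $\mathbb R$, with $\sigma$ relaxed, such that $\dot x=F_\sigma x$ and $\Phi(x,\sigma)=0$ almost everywhere. We require three properties.

**(G1)** For all relaxed signals and all $u\in\mathcal L_2$, the solution of (5) satisfies

$$
\|x\|^2+\frac1\kappa\int_0^\infty\Phi(x,\sigma)\,dt\le\|b^Tx\|\,\|u\|+C\kappa(\|x\|^2+\|u\|^2).
$$

**(G2)** In every resonant motion, $|x|$ is constant, $\|b^Tx\|_{\rm rms}\le|x|$, and $x$ is a trigonometric polynomial with frequencies in a fixed finite subset of $[-2,2]$.

**(G3)** There are disjoint sets $\Omega_j=-\Omega_j\subset\mathbb R\setminus\{0\}$, each a finite union of arithmetic progressions, such that every resonant motion satisfies

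$$
\sigma z_j(x)=\sum_{\omega\in\Omega_j}c_\omega\mathrm e^{i\omega t},\qquad |c_\omega|\le C|x|/|\omega|.
$$

The series converges in $\mathcal L_2(t,t+1)$, uniformly in $t$.

The next lemma is a compactness argument in the spirit of the invariance principle. It reduces estimates for arbitrary switching to estimates for resonant motions. Consider a filter

$$
\dot\xi=E\xi+\sigma\sum_{j=1}^pz_j(x)E_j \tag{6}
$$

with a Hurwitz matrix $E$ and vectors $E_j$, all independent of $\kappa$. Along (5) we take $\xi(0)=0$. Along a resonant motion we take the unique solution that is bounded on $\mathbb R$.

**Lemma 4.2.** *Let $\Psi$ be a quadratic form with $\langle\Psi(x,\xi)\rangle\le0$ for every resonant motion. Then the solutions of (5), (6) satisfy*

$$
\int_0^\infty\Psi(x,\xi)\,dt\le o(1)\|u\|^2\qquad(\kappa\to0),
$$

*uniformly in $u$ and in the relaxed signal. Moreover,*

$$
\|x\|\le(1+o(1))\|u\|. \tag{7}
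$$

*Proof.* Normalize $\|u\|=1$. By (G1), $\|x\|$ and hence $\|\xi\|$ are bounded uniformly for small $\kappa$. Furthermore,

$$
g:=|\dot x-F_\sigma x|^2+\Phi(x,\sigma)\qquad\text{satisfies}\qquad\int_0^\infty g\,dt=o(1).
$$

Along a resonant motion, $(x,\xi)$ is a trigonometric series with frequencies in a fixed set. By (G2) and (G3), its coefficients are bounded by the summable sequence $C|x|/(1+\omega^2)$. The time averages of $\Psi$ therefore converge uniformly over all resonant motions with $|x|=1$.

Fix $\eta>0$ and put $\Psi_\eta=\Psi-\eta|x|^2$. There is then a $T>0$ such that

$$
\int_0^T\Psi_\eta(x,\xi)\,dt\le0\qquad\text{for every resonant motion.} \tag{8}
$$

Since $\eta$ is arbitrary, it suffices to prove the first assertion for $\Psi_\eta$. Suppose it fails. Then there are $\kappa_\ell\to0$ and solutions with $\int\Psi_\eta(x_\ell,\xi_\ell)\ge c$. Extend these solutions by zero to $t<0$. Choose positive numbers $\theta_\ell\to0$ with $\int g_\ell\le\theta_\ell$, and set

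$$
W_\ell(t):=\int_{\mathbb R}\big(|x_\ell|^2+|\xi_\ell|^2+g_\ell/\theta_\ell\big)(t+s)\,\frac{ds}{1+s^2}>0.
$$

We have $\int_{\mathbb R}W_\ell\le C$, while the integral of $t\mapsto\int_t^{t+T}\Psi_\eta$ over $\mathbb R$ is at least $cT$. Hence there are times $t_\ell$ and a constant $c'>0$ with

$$
\int_{t_\ell}^{t_\ell+T}\Psi_\eta(x_\ell,\xi_\ell)\,dt\ge c'\,W_\ell(t_\ell).
$$

Shift $t_\ell$ to $0$ and rescale the solutions so that $W_\ell(0)=1$. Then $g_\ell\to0$ locally in $\mathcal L_1$, and $(x_\ell,\xi_\ell)$ is locally bounded in $H^1$. Along a subsequence, $(x_\ell,\xi_\ell)$ converges locally uniformly and $\sigma_\ell$ converges weak-$*$.

All expressions are affine in $\sigma$. The limit is therefore a resonant motion together with a solution $\xi$ of (6), and $\int_{\mathbb R}|\xi|^2(1+s^2)^{-1}ds\le1$. Every nonzero solution of $\dot\xi=E\xi$ grows exponentially in backward time, so $\xi$ is the bounded solution. But $\int_0^T\Psi_\eta\ge c'$, which contradicts (8).

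Finally, take $\Psi=(b^Tx)^2-|x|^2$. This gives $\|b^Tx\|^2\le\|x\|^2+o(1)$, and (G1) yields (7). ∎

For a large parameter $M$ and constants $\Gamma_j>0$, define the band-pass filters

$$
k(s):=\frac{Ms}{(s+M)^2},\qquad k_j:=k/\Gamma_j.
$$

The *spectrum* of a resonant motion is the measure with mass $|k_j(i\omega)c_\omega|^2$ at $\omega\in\Omega_j$, $j=1,\dots,p$. We need $p$ motions that excite different channels but have almost the same spectral distribution.

**Assumption 4.3.** There are constants $\Gamma_j=\Gamma_j(M)\ge cM^{-1/2}$ such that the following statements hold as $M\to\infty$.

**(A1)** The spectrum of every resonant motion has mass at most $(1+o(1))|x|^2$, uniformly over the motions.

**(A2)** For each $j$ there is a resonant motion $(x^j,\sigma^j)$, which may depend on $M$, with $|x^j|=1$ and $z_l(x^j)=0$ for $l\ne j$. Its spectrum $\nu_j$ differs by $o(1)$ in total variation from a probability measure $\nu_j'$. The distribution functions of $\nu_1',\dots,\nu_p'$ differ from each other by $O(1/M)$ in the supremum norm.

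**(A3)** The solution of (5) with $\sigma=\sigma^j$ and $u=b^Tx^j$ satisfies $\limsup_{\kappa\to0}\|x-x^j\|_{\rm rms}=O(1/M)$.

**Proposition 4.4.** *Let a gate satisfy Assumption 4.3, and let $\varepsilon>0$. There is a constant $C_\varepsilon$ such that, for every $N\ge1$, two stable systems of the following form satisfy (3) after a common scaling of their outputs.*

- *$\Sigma_{\rm s}$ consists of (5) and the filters $k_j$, where $k_j$ maps $\sigma z_j(x)$ to the $j$th output. Its order is $d+2p$.*
- *$\Sigma$ consists of (5) and a stable, strictly proper LTI filter with the single input $\sigma\sum_jz_j(x)$. Its order is at most $C_\varepsilon N$.*

*Proof.* Fix a small $\eta>0$ and take $M=C_\eta N$, where $C_\eta$ is sufficiently large. The parameter $\kappa$ is chosen last. Both systems are cascades of stable systems and hence stable.

*Step 1: the gain.* Let $y_{\rm s}$ be the output of $\Sigma_{\rm s}$. By (A1), Lemma 4.2 applies to $|y_{\rm s}|^2-(1+\eta)|x|^2$. Together with (7), it gives $\|\Sigma_{\rm s}\|\le1+\eta$ for small $\kappa$.

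*Step 2: the large system.* For $L\ge1$ and $\vartheta>0$, let the filter of $\Sigma$ be

$$
K(s):=\sum_{j=1}^pe_j\sum_{\omega\in\Omega_j,\ |\omega|\le LM}k_j(i\omega)\frac{\vartheta}{s-i\omega+\vartheta}.
$$

It has a real stable realization of order $O(LM)$. The sets $\Omega_j$ are disjoint and their union is locally finite. As $\vartheta\to0$, we thus have $K(i\omega)\to k_j(i\omega)e_j$ for $\omega\in\Omega_j$ with $|\omega|\le LM$. On the remaining points of the union, $K(i\omega)\to0$ uniformly.

By (G3) and $\Gamma_j^2\ge c/M$, the omitted part of the spectrum has mass

$$
\sum_j\sum_{\omega\in\Omega_j,\ |\omega|>LM}|k_j(i\omega)c_\omega|^2\le C|x|^2\sum_j\sum_{\omega\in\Omega_j,\ |\omega|>LM}\frac{M^3}{\omega^4}\le\frac{C|x|^2}{L^3}.
$$

Choose $L=L(\eta)$, and then $\vartheta$, so that $\langle|y-y_{\rm s}|^2\rangle\le\eta^2|x|^2$ for all resonant motions. Lemma 4.2, applied to the joint state of all filters, and (7) give $\|\Sigma-\Sigma_{\rm s}\|\le2\eta$ for small $\kappa$. The order of $\Sigma$ is $d+O(LC_\eta N)$.

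*Step 3: the lower bound.* Drive $\Sigma_{\rm s}$ with $\sigma^j$ and $u=b^Tx^j$, so that $\|u\|_{\rm rms}\le1$. The output of its filters along the resonant motion $(x^j,\sigma^j)$ is the absolutely convergent series

$$
f^j(t)=e_j\sum_{\omega\in\Omega_j}k_j(i\omega)c_\omega\mathrm e^{i\omega t}.
$$

The filters $k_l$ have gain $O(M^{1/2})$. By (A3), $\|y_{\rm s}-f^j\|_{\rm rms}=O(M^{-1/2})\le\eta$ for all $j$ if $\kappa$ is small. We now fix $\kappa$.

Let $\widetilde\Sigma$ have order at most $N$, switching rank at most $q$, and finite error. Let $\Pi$ be given by Lemma 3.1. Integration by parts and (A2) show that

$$
\Big|\int\Pi_{jj}\,d\nu_j'-\int\Pi_{jj}\,d\nu_1'\Big|=O(N/M).
$$

Since $\operatorname{tr}\Pi\le q$, it follows that

$$
\sum_{j=1}^p\int(1-\Pi_{jj})\,d\nu_j'\ge p-q-O(N/M).
$$

By (G3) and $|k(i\omega)|\le|\omega|/M$, every atom of $\nu_j$ has mass $O(1/M)$. Hence $\nu_j([-2,2])=O(1/M)$. If $C_\eta$ is large, some $j$ therefore satisfies

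$$
\int_{|\omega|>2}(1-\Pi_{jj})\,d\nu_j\ge1-q/p-\eta^2.
$$

As $|(I-\Pi)e_j|^2=1-\Pi_{jj}$, Proposition 3.2 gives $\|\Sigma_{\rm s}-\widetilde\Sigma\|\ge\sqrt{1-q/p}-2\eta$. Consequently,

$$
\|\Sigma-\widetilde\Sigma\|\ge\sqrt{1-q/p}-4\eta.
$$

*Step 4: normalization.* The last inequality for the zero model, together with Steps 1 and 2, gives $1-4\eta\le\|\Sigma\|\le1+3\eta$. Divide the outputs by $\|\Sigma\|$ and take $\eta$ small in terms of $\varepsilon$. ∎

## 5 Examples

### 5.1 Rank-one switching

The first gate consists of $p$ oscillators that share one switch. Each is damped just enough to balance the strongest parametric excitation that the switch can provide. They are tuned so that the switch cannot sustain two of them at once.

Let $\omega_1,\dots,\omega_p\in[1,2]$ be rationally independent, and let $s_j=j\tau$ with $\tau>0$. For $x\in\mathbb C^p$ put

$$
z_j=\operatorname{Re}x_j,\qquad z=\sum_jz_j,\qquad \lambda=\sum_j(s_j\operatorname{Re}x_j+\operatorname{Im}x_j).
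$$

Define $w_j(\varphi)=|\cos\varphi|\operatorname{sgn}(\sin\varphi+s_j\cos\varphi)$, with Fourier coefficients $\widehat w_j(m)$, and set $a_j=(s_j+i)\widehat w_j(1)$. Then

$$
\gamma_j:=\operatorname{Re}a_j=\frac1{2\pi}\int_0^{2\pi}|\cos\varphi\,(\sin\varphi+s_j\cos\varphi)|\,d\varphi.
$$

Let $P(x)$ be the mean of $|z\lambda|$ when the components of $x$ are rotated by independent, uniformly distributed angles.

**Lemma 5.1.** *If $\tau>0$ is sufficiently small, then $P(x)\le\sum_j\gamma_j|x_j|^2$, with equality if and only if at most one component of $x$ is nonzero.*

The proof is given in Appendix A. We fix such a $\tau$.

**Theorem 5.2.** *Let $p\ge2$, $N\ge1$, and $\varepsilon>0$. There are stable two-mode systems $\Sigma$ and $\Sigma_{\rm s}$ with one input and $p$ outputs such that:*

1. *$\Sigma$ has switching rank one, gain one, and order at most $C(p,\varepsilon)N$.*
2. *$\Sigma_{\rm s}$ has order $4p$ and switching rank at most $p$, and $\|\Sigma-\Sigma_{\rm s}\|\le\varepsilon$.*
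3. *Every system $\widetilde\Sigma$ of the form (1) with order at most $N$ and switching rank $q<p$ satisfies*
$$\|\Sigma-\widetilde\Sigma\|\ge\sqrt{1-q/p}-\varepsilon.$$

*Proof.* For (5) we take

$$
\dot x_j=(i\omega_j-\mu a_j-\delta)x_j+\mu\sigma(s_j+i)z+\sqrt2\,\delta u,\qquad j=1,\dots,p, \tag{9}
$$

where $\delta=\kappa\mu$ and $\mu\le\kappa^2$ is chosen below. Thus $d=2p$, $F_\sigma=F=\operatorname{diag}(i\omega_j)$, and $b^Tx=\sqrt2\,z$. Put

$$
\Phi(x,\sigma)=\big(|z\lambda|-\sigma z\lambda\big)+\Big(\sum_j\gamma_j|x_j|^2-P(x)\Big)\ge0.
$$

In the system $\Sigma$ of Proposition 4.4, the gate and the filter depend on $\sigma$ only through the scalar $\sigma z$. Hence $\beta(\Sigma)=1$. In $\Sigma_{\rm s}$ only $\sigma z_1,\dots,\sigma z_p$ occur, so $\beta(\Sigma_{\rm s})\le p$. It remains to verify the hypotheses of that proposition.

*Stability and (G1).* With $R(x)=|z\lambda|-P(x)$, equation (9) gives

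$$
\tfrac12\tfrac{d}{dt}|x|^2=\mu(R-\Phi)-\delta|x|^2+\delta(b^Tx)u.
$$

By Weyl's equidistribution theorem, the averages $R_T(x)=T^{-1}\int_0^TR(\mathrm e^{Ft}x)\,dt$ tend to zero. They have a common Lipschitz constant on the unit sphere, so the convergence is uniform there. Choose $T$ with $|R_T(x)|\le\kappa^2|x|^2$ and set

$$
U(x)=\int_0^T(1-t/T)R(\mathrm e^{Ft}x)\,dt.
$$

The derivative of $U$ along $\dot x=Fx$ is $R_T-R$. There is also a constant $\Lambda=\Lambda(T)\ge1$ with

$$
|U(x)-U(x')|\le\Lambda(|x|+|x'|)|x-x'|.
$$

Along (9) we therefore have, almost everywhere,

$$
\tfrac d{dt}U\le-R+\kappa^2|x|^2+2\Lambda|x|\,|\dot x-Fx|,\qquad |\dot x-Fx|\le C\mu(|x|+|u|).
$$

Take $\mu=\kappa^2/\Lambda$ and $V=\frac12|x|^2+\mu U$. Then $|V-\frac12|x|^2|\le\kappa^2|x|^2$ and

$$
\dot V\le-\mu\Phi-\delta|x|^2+\delta(b^Tx)u+C\kappa\delta(|x|^2+u^2),
$$

where $C$ is independent of $\kappa$. For small $\kappa$ and $u=0$, this implies

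$$
|x(t)|\le2\mathrm e^{-\delta t/2}|x(0)|. \tag{10}
$$

Dividing the inequality for $\dot V$ by $\delta$ and integrating gives (G1).

*(G2) and (G3).* By Lemma 5.1, every nonzero resonant motion is, up to a time shift and a positive factor in $x$, one of

$$
x^j(t)=\mathrm e^{i\omega_jt}e_j,\qquad \sigma^j=\operatorname{sgn}(z\lambda),\qquad j=1,\dots,p.
$$

This proves (G2). Along $x^j$ we have $\sigma^jz_j=w_j(\omega_jt)$.

The function $w_j$ satisfies $w_j(\varphi+\pi)=-w_j(\varphi)$, so its even Fourier coefficients vanish. It is piecewise smooth and has two jumps per period, of size $2(1+s_j^2)^{-1/2}$. Integration by parts gives

$$
|\widehat w_j(m)|=\frac{2}{\pi|m|\sqrt{1+s_j^2}}+O(m^{-2})\qquad(m\text{ odd}). \tag{11}
$$

Thus (G3) holds with the disjoint sets $\Omega_j=\omega_j(2\mathbb Z+1)$.

*(A1) and (A2).* Put $\Gamma_j^2=\sum_{m\text{ odd}}|k(im\omega_j)\widehat w_j(m)|^2$. Then every spectrum has mass exactly $|x|^2$. By (11), the terms of this sum are a fixed positive multiple of

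$$
\frac{M^2}{(M^2+m^2\omega_j^2)^2}\big(1+O(1/|m|)\big).
$$

The main terms have a sum of exact order $1/M$. The absolute values of the remainders sum to $O(M^{-2}\log M)$. Hence $\Gamma_j^2\ge c/M$.

Let $\nu_j'$ be the probability measure proportional to the main terms. It differs from $\nu_j$ by $o(1)$ in total variation. Its distribution function is a normalized Riemann sum, with step $2\omega_j\le4$, for the density

$$
\frac2\pi\frac{M^3}{(M^2+\omega^2)^2}.
$$

This density is independent of $j$, unimodal, and bounded by $1/M$. The Riemann sums therefore have error $O(1/M)$, which proves (A2).

*(A3).* Let $\sigma=\sigma^j$ and $u=\sqrt2\cos\omega_jt$. For $l=1,\dots,p$ consider

$$
\dot v_l=i\omega_lv_l+(s_l+i)w_j(\omega_jt)-a_lx_l^j,\qquad
\dot v'_l=i\omega_lv'_l+2\cos\omega_jt-x_l^j.
$$

Both equations have solutions of period $2\pi/\omega_j$. For $l\ne j$ this holds because $\omega_l/\omega_j$ is not an integer. For $l=j$ it holds because the coefficient of $\mathrm e^{i\omega_jt}$ in each forcing term vanishes, in the first equation by the choice of $a_j$.

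The function $x^j+\mu v+\delta v'$ solves (9) up to a residual $O(\mu^2)$. By (10),

$$
\limsup_{t\to\infty}|x-x^j|=O(\mu+\mu^2/\delta)=O(\kappa).
$$

This proves (A3), and Proposition 4.4 completes the proof. ∎

**Remark 5.3.** For $p=2$, an error as small as we please at order $8$ is compatible with an error above $0.7$ for every common projection up to any prescribed order. Thus no estimate

$$
E_{\phi(r),1}(\Sigma)\le C(r)\,\big(\inf\nolimits_qE_{r,q}(\Sigma)\big)^{a},\qquad a>0,
$$

holds for all stable systems with gain one, two outputs, and switching rank one, whatever the functions $\phi$ and $C$.

The rank threshold in Theorem 5.2 is exact. For $\varepsilon<1/(2\sqrt p)$, accuracy $\varepsilon$ requires more than $N$ states at every switching rank below $p$, while $4p$ states suffice at rank $p$. ◇

### 5.2 Quadratically stable systems

The Lyapunov function in the preceding proof is not quadratic. The second gate has the Lyapunov function $|x|^2$, so the stability-preserving projections of [12, Theorem 4.2] apply to the resulting system.

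**Theorem 5.4.** *Let $p\ge4$, $N\ge1$, and $\varepsilon>0$. There are quadratically stable two-mode systems $\Sigma$ and $\Sigma_{\rm s}$ with one input and $p$ outputs that satisfy (3). The system $\Sigma$ has switching rank at most three and order at most $C(p,\varepsilon)N$, and $\Sigma_{\rm s}$ has order $10p+1$. In particular, every common projection of $\Sigma$ of order at most $N$ has error at least $\sqrt{1-3/p}-\varepsilon$.*

*Proof.* Choose $\alpha_j\in(0,1/2)$ such that $1,\alpha_1,\dots,\alpha_p$ are rationally independent. The state $x$ consists of a real number $x_0$ and complex numbers $a_{jm}$ and $v_j$, where $1\le j\le p$ and $m\in\{-1,0,1\}$. Thus $d=8p+1$. With $\zeta=\operatorname{Re}\sum_{j,m}a_{jm}$ and $\chi=\operatorname{Re}\sum_jv_j$, let (5) be

$$
\begin{aligned}
\dot a_{jm}&=(i(\alpha_j+m)-\kappa)a_{jm}-\sigma x_0+\sqrt2\,\kappa u,\\
\dot v_j&=(i\alpha_j-\kappa)v_j+x_0,\\
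\dot x_0&=-(1+\kappa)x_0+\sigma\zeta-\chi.
\end{aligned}
$$

Define $F_\sigma$ by setting $\kappa=0$, and put $b^Tx=\sqrt2\,\zeta$, $z_j=\operatorname{Re}a_{j0}$, and $\Phi=x_0^2$. Then

$$
\tfrac12\tfrac d{dt}|x|^2=-x_0^2-\kappa|x|^2+\kappa(b^Tx)u.
$$

This proves (G1) and the quadratic stability of the gate. A cascade with a stable LTI filter is again quadratically stable: add a sufficiently small multiple of a quadratic Lyapunov function of the filter to $|x|^2$.

The switching enters $\Sigma$ only through $\sigma x_0$, $\sigma\zeta$, and $\sigma\sum_jz_j$, so $\beta(\Sigma)\le3$. We verify the remaining hypotheses of Proposition 4.4.

*Resonant motions.* Here $x_0=0$, all complex states rotate freely, and $\sigma\zeta=\chi$. Since the frequencies $\pm(\alpha_j+m)$ are distinct, (G2) follows.

From now on $a_{jm}$ and $v_j$ denote the values at $t=0$. Put $Q_j(\theta)=\sum_ma_{jm}\mathrm e^{im\theta}$. From $|\chi|\le|\zeta|$ and Kronecker's theorem we obtain

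$$
\Big|\operatorname{Re}\sum_j\tau_jv_j\Big|\le\Big|\operatorname{Re}\sum_j\tau_jQ_j(\theta)\Big|\qquad\text{for all }\theta\in\mathbb R,\ |\tau_j|=1. \tag{12}
$$

Fix $\theta$ and choose the $\tau_j$ so that each term on the right has real part zero. Their signs can be changed independently, so $\operatorname{Re}\tau_jv_j=0$ for each $j$. Thus $v_j$ is a real multiple of $Q_j(\theta)$. This includes the case $Q_j(\theta)=0$, where $\tau_j$ is arbitrary.

Next let two nonzero terms on the right of (12) cancel while the others vanish. This shows that the multiples agree. Hence

$$
v_j=\varsigma(\theta)Q_j(\theta)\quad\text{for all }j,\qquad\text{with }\varsigma(\theta)\in[-1,1].
$$

If $x\ne0$, then $\zeta$ is not identically zero and has only isolated zeros. It follows that $\sigma=\varsigma$ almost everywhere.

If all $v_j$ vanish, then $\sigma=0$. Otherwise $1/\varsigma$ is a real trigonometric polynomial of degree at most one with modulus at least one. In that case $\sigma$ is a multiple of a shifted Poisson kernel,

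$$
\sigma(t)=\frac{h(1-\rho^2)}{1+\rho^2-2\rho\cos(t-t_0)}=h\sum_{m\in\mathbb Z}\rho^{|m|}\mathrm e^{im(t-t_0)},
$$

where $0\le\rho<1$ and $0<|h|\le h_\rho:=(1-\rho)/(1+\rho)$. Comparing coefficients in $Q_j=v_j/\sigma$ gives

$$
|a_{j,\pm1}|=\frac{\rho}{1+\rho^2}|a_{j0}|,\qquad |v_j|=\frac{|h|(1-\rho^2)}{1+\rho^2}|a_{j0}|. \tag{13}
$$

Conversely, any such $\sigma$ and any numbers $v_j$ define a resonant motion through $Q_j=v_j/\sigma$.

Since $h_\rho^{-1}=\sum_l\rho^{|l|}\ge(2|m|+1)\rho^{|m|}$, we have

$$
|h|\rho^{|m|}\le(2|m|+1)^{-1}. \tag{14}
$$

The coefficients of $\sigma z_j$ at $\pm(\alpha_j+m)$ have modulus $|a_{j0}h|\rho^{|m|}/2$. Thus (G3) holds with $\Omega_j=\pm\alpha_j+\mathbb Z$.

*(A1).* Define

$$
\Theta(\rho)=\frac{h_\rho^2}{2+4\rho^2(1+\rho^2)^{-2}}\sum_{m\in\mathbb Z}|k(im)|^2\rho^{2|m|}.
$$

This function is continuous on $[0,1)$ and tends to zero as $\rho\to1$. Let $\rho_*$ be a maximizer, and put $\Gamma_j^2=\Gamma^2:=\Theta(\rho_*)$. The terms with $M\le m\le2M$ show that $\Gamma^2\ge\Theta(1-1/M)\ge c/M$.

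The bound $|k(im)|\le|m|/M$ gives $\Theta(\rho)\le C/(M^2(1-\rho))$. Therefore

$$
1-\rho_*=O(1/M). \tag{15}
$$

Motions with $\sigma=0$ have zero spectrum. For the others, the spectrum has mass

$$
\tfrac14\Gamma^{-2}|a_{j0}|^2h^2\rho^{2|m|}\,|k(i(\alpha_j+m))|^2\qquad\text{at }\pm(\alpha_j+m). \tag{16}
$$

The derivative of $|k(i\omega)|^2$ is bounded in modulus by $\min\{2|\omega|/M^2,1/M\}$. By (14), replacing the last factor in (16) by $|k(im)|^2$ changes the measure by $O(M^{-1}\log M)|x|^2$ in total variation. By (13), the modified measure has mass at most $\Gamma^{-2}\Theta(\rho)|x|^2\le|x|^2$. This proves (A1).

*(A2).* Let $(x^j,\sigma^j)$ be a resonant motion of norm one with $\rho=\rho_*$ and $h=h_{\rho_*}$ in which only the states with index $j$ are nonzero. By (13) and (15), $|v_j|=O(M^{-2})$.

The modified measure of this motion has mass $1-|v_j|^2$. Let $\nu_j'$ be its normalization. The atoms of $\nu_j'$ have masses $O(1/M)$, and these masses do not depend on $j$. Passing from $\nu_1'$ to $\nu_j'$ moves each atom by less than $1/2$, so at most two atoms cross any given point. This proves (A2).

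*(A3).* Let $\sigma=\sigma^j$ and $u=b^Tx^j$, so that $\langle u^2\rangle=1-|v_j|^2$. Since $(F_\sigma+F_\sigma^T)x^j=0$,

$$
\tfrac d{dt}\big((x^j)^Tx\big)=-\kappa(x^j)^Tx+\kappa u^2.
$$

The state $x$ is bounded, so the time average of $(x^j)^Tx$ converges to $\langle u^2\rangle$. By (7),

$$
\|x-x^j\|_{\rm rms}^2\le(1+o(1))\langle u^2\rangle-2\langle u^2\rangle+1=|v_j|^2+o(1)\qquad(\kappa\to0).
$$

This proves (A3), and Proposition 4.4 applies. ∎

## 6 Summary

The output of a model with low-rank switching is tied, frequency by frequency, to a low-dimensional subspace whose variation is bounded in terms of the order (Lemma 3.1). We constructed systems whose outputs force this subspace to turn many times, although a few states with a higher switching rank reproduce them. The strengths of the result are the following:

- The obstruction occurs with two modes and switching rank one, and with rank at most three under quadratic stability.
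- It covers every scaling and ordering of the envelope and every choice of a common projection, including those adapted to restricted input spaces.
- The lower bound persists up to a fixed fraction of the full order, depending only on $p$ and $\varepsilon$.

The following limitations remain:

- The examples are very lightly damped, with a decay rate that depends on $N$ and $\varepsilon$. We make no claim for classes with a uniform stability margin or under the small-gain condition of [12, Theorem 3.8].
- The argument needs more outputs than the switching rank of the reduced model.
- Models with state jumps are not covered, and mode-dependent projections need not preserve the switching rank.

It remains open whether the same separation occurs with a single output, or for quadratically stable systems with switching rank one.

## A Proof of Lemma 5.1

If at most one component is nonzero, equality holds by the definition of $\gamma_j$. Suppose that at least two of the numbers $r_j=|x_j|$ are positive. Let $\varphi_j$ be independent uniform angles, and put

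$$
Z=\sum_jr_j\mathrm e^{i\varphi_j},\qquad Y=\sum_js_jr_j\mathrm e^{i\varphi_j}.
$$

Then $z=\operatorname{Re}Z$ and $\lambda=\operatorname{Re}(Y-iZ)$, and $Z\ne0$ almost surely. Define

$$
g(\zeta)=\frac12\int_0^{2\pi}\big|\cos\varphi\,\operatorname{Re}\big((\zeta-i)\mathrm e^{i\varphi}\big)\big|\,d\varphi,\qquad\zeta\in\mathbb C.
$$

Averaging over a common rotation of all angles gives

$$
\pi P(x)=\mathbb E\big[|Z|^2g(Y/Z)\big],\qquad \pi\gamma_j=g(s_j).
$$

The function $g$ is globally Lipschitz. For real $a,b$ with $b<1$, direct integration yields

$$
g(a+ib)=1-b+a\arctan\frac a{1-b}.
$$

Thus $g$ is smooth near zero, and its quadratic Taylor term there is $a^2$.

Set $\eta=1/(8p^2)$, and let $g'$ denote the real-linear derivative of $g$. There are constants $\varrho,C_1>0$ such that

$$
\big|g(\zeta+\Delta)-g(\zeta)-g'(\zeta)\Delta-(\operatorname{Re}\Delta)^2\big|\le\eta|\Delta|^2+C_1|\Delta|^2\mathbf 1_{\{|\Delta|>\varrho\}} \tag{17}
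$$

for $|\zeta|\le\varrho$ and all $\Delta\in\mathbb C$. Assume $p\tau\le\varrho$.

Let $r_l$ be the largest amplitude and put $Y_0=Y-s_lZ$. Then $Y_0$ does not depend on $\varphi_l$, and

$$
\mathbb E|Z|^2=\sum_jr_j^2,\qquad \mathbb E\,Y_0\overline Z=\sum_j(s_j-s_l)r_j^2,\qquad v:=\mathbb E|Y_0|^2=\sum_j(s_j-s_l)^2r_j^2>0.
$$

Apply (17) at $\zeta=s_l$ twice: with $\Delta=Y_0/Z$ and weight $|Z|^2$, and with $\Delta=s_j-s_l$ and weights $r_j^2$. In the difference, the constant and linear terms cancel. We obtain

$$
\pi\Big(P(x)-\sum_j\gamma_jr_j^2\Big)\le-\mathbb E\frac{(\operatorname{Im}Y_0\overline Z)^2}{|Z|^2}+2\eta v+C_1\mathbb E\big[|Y_0|^2\mathbf 1_{\{|Y_0|>\varrho|Z|\}}\big]. \tag{18}
$$

Condition on all angles except $\varphi_l$. Then $Y_0$ is fixed and $Z$ is uniformly distributed on a circle of radius $r_l$. The conditional mean of $(\operatorname{Im}Y_0\overline Z)^2$ is at least $|Y_0|^2r_l^2/2$, while $|Z|\le pr_l$. The first term on the right of (18) is therefore at most $-v/(2p^2)$.

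Moreover, $|Y_0|\le p^2\tau r_l$. The event in the last term thus forces $Z$ into a disc of radius $p^2\tau r_l/\varrho$. A circular arc inside a disc is no longer than the circumference of that disc, so the conditional probability of the event is at most $p^2\tau/\varrho$.

The right-hand side of (18) is consequently at most

$$
\Big(-\frac1{4p^2}+\frac{C_1p^2\tau}{\varrho}\Big)v.
$$

This is negative once $\tau$ is sufficiently small in terms of $p$ alone. ∎
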